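# One Set of Coordinates for All Bounded Weights: Dimensionality Reduction of Subspaces with Adversarial Dynamic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed weights $w$, the weighted Euclidean norm on an $r$-dimensional subspace of $\mathbb R^d$ can be preserved up to a factor $1\pm\varepsilon$ by keeping and reweighting $O(r/\varepsilon^2)$ coordinates. We show that the coordinates can be chosen before the weights. Every such subspace has one set of
$$O\!\left(\frac{\kappa r}{\varepsilon^2}\min\Big\{\kappa,\ \ln\frac\kappa\varepsilon\,\ln\frac1\varepsilon\Big\}\right)$$
coordinates that can be reweighted to serve *every* weight vector whose squared entries lie within a factor $\kappa\ge2$ of each other. The set depends on the subspace, and the new weights depend on the subspace and on $w$. For $\varepsilon\le 1/16$ and $r\ge(\kappa/\varepsilon)^2$, the bound is tight whenever one parameter is constant: the worst-case size is $\Theta(r/\varepsilon^2)$ for fixed $\kappa$, and $\Theta(r\kappa\ln\kappa)$ for fixed $\varepsilon$. This construction is existential. We also prove that $O(\kappa r\varepsilon^{-2}\ln(\kappa r/\varepsilon))$ leverage score samples have the same property with high probability.

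## 1 Introduction

A weight vector $w\in\mathbb R^d_+$ defines the norm $\|x\|_w=(\sum_i w_i^2x_i^2)^{1/2}$. The weights may express the relevance of features, the reliability of observations, or the capacities of the edges of a graph. They often change while the data stay the same.

Moretti, Pellizzoni and Silvestri (2025) introduced dimensionality reduction with such *dynamic weights*. They draw a linear map $g$ into $\mathbb C^k$ before $w$ is known, and estimate $\|x\|_w^2$ by reweighting the squared coordinates of $g(x)$. With $k=O(\varepsilon^{-2})$, the error is at most $\varepsilon\|w\|_4^2\|x\|_2^2$ with constant probability. For near-uniform vectors and weights, they obtain any constant relative error in dimension $O(\sqrt d)$. They propose weighted least squares as a direction for further work.

These guarantees hold for weights chosen independently of $g$. However, in relevance feedback, metric learning or iteratively reweighted regression, the next weights are computed from earlier answers. We therefore ask for a reduction that is correct for all weights at once. Let
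$$\mathcal W_\kappa=\{w\in\mathbb R^d_+:\ 1\le w_i^2\le\kappa \text{ for all } i\}.$$
By scaling, this covers all weights whose squares have ratio at most $\kappa$.

We call a set $S\subseteq[d]$ **$(\kappa,\varepsilon)$-universal** for a subspace $E\subseteq\mathbb R^d$ if for every $w\in\mathcal W_\kappa$ there are *reduced weights* $w'\in\mathbb R^S_+$ such that
$$\big|\,\|x_S\|_{w'}^2-\|x\|_w^2\,\big|\le\varepsilon\|x\|_w^2\qquad\text{for all }x\in E.\tag{1}$$
The reduction $g(x)=x_S$ is linear and never changes, and its target is again a weighted Euclidean space.

Unlike in the model of Moretti et al., both $S$ and $w'$ may depend on $E$. Some access to the data is unavoidable if all weights must be served. Indeed, there are $2^{\Omega(d)}$ subsets of $[d]$ of size $d/2$ whose pairwise differences have size at least $d/8$. For any two of their indicator vectors, some $w\in\mathcal W_2$ separates the squared norms by a factor $5/4$. Hence a self-contained summary of a single vector needs $\Omega(d)$ bits when $\varepsilon\le1/10$.

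### 1.1 Our results

Our main result is that universal sets of size linear in $r$ always exist.

**Theorem 1.1.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. Every $r$-dimensional subspace of $\mathbb R^d$ has a $(\kappa,\varepsilon)$-universal set of size*
$$O\!\left(\frac{\kappa r}{\varepsilon^2}\min\Big\{\kappa,\ \ln\frac\kappa\varepsilon\,\ln\frac1\varepsilon\Big\}\right).$$

For constant $\kappa$, this is the order of magnitude that Batson, Spielman and Srivastava (2012) achieve for a single weight vector. Our lower bounds show that little room is left.

**Theorem 1.2.** *Let $\kappa\ge2$, $0<\varepsilon\le1/16$ and $r\ge(\kappa/\varepsilon)^2$. Each of the following holds for some $d$ and some subspace $E\subseteq\mathbb R^d$ of dimension at most $r$.*

1. *Every $(\kappa,\varepsilon)$-universal set has size $\Omega\big(\frac{\kappa r}{\varepsilon}\ln\frac\kappa\varepsilon\big)$.*
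2. *If the span of $k$ quadratic forms on $E$ contains a $(1\pm\varepsilon)$-approximation of $\|\cdot\|_w^2$ for every $w\in\mathcal W_\kappa$, then $k=\Omega(\kappa r/\varepsilon^2)$.*
3. *If (1) holds for all $w\in\mathcal W_\kappa$ with a linear map $g:E\to\mathbb R^k$ in place of $x\mapsto x_S$, and each $(w'_l)^2$ is an affine function of $(w_i^2)_i$, then $k=\Omega(r^2)$.*

In this range, the optimal size is thus $\Theta(r/\varepsilon^2)$ for fixed $\kappa$ and $\Theta(r\kappa\ln\kappa)$ for fixed $\varepsilon$. By part 2, arbitrary real or complex linear maps can improve Theorem 1.1 by at most a factor $O(\ln\frac\kappa\varepsilon\ln\frac1\varepsilon)$. By part 3, nonnegative reduced weights have to be computed nonlinearly.

Our proof of Theorem 1.1 does not give an efficient algorithm. At the price of a logarithm of $r$, standard sampling suffices.

**Theorem 1.3.** *Let $\kappa\ge2$ and $0<\varepsilon,\delta\le1/2$. Draw $k\ge C\kappa r\varepsilon^{-2}\ln\frac{\kappa r}{\varepsilon\delta}$ coordinates independently, proportionally to the leverage scores of an $r$-dimensional subspace $E$, where $C$ is a universal constant. With probability at least $1-\delta$, they form a $(\kappa,\varepsilon)$-universal set for $E$.*

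The usual importance weights cannot be used here, because an adversary can raise the weights exactly on the sample. The reduced weights are instead fitted to $w$.

### 1.2 Related work

For one weight vector, leverage score sampling gives size $O(r\ln r/\varepsilon^2)$ (Spielman & Srivastava, 2011), and Batson et al. (2012) removed the logarithm. Oversampling by a factor $\kappa$ handles any weights in $\mathcal W_\kappa$ that are independent of the sample. Approximate samples can also be extracted from oblivious sketches (Munteanu & Omlor, 2024). Sparsifiers for adaptive streams, such as that of Goranci et al. (2026), change their support as the input changes.

Aubrun and Lancien (2016) approximate the set of all bounded combinations of given positive semidefinite matrices. They view it as a zonotope in dimension $O(r^2)$, which gives a finer kind of approximation but a size at least quadratic in $r$.

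Reis and Rothvoss (2026) recently obtained linear-size $\ell_1$ sparsifiers and a new proof of linear-size spectral sparsification. Section 3 follows their plan of deriving a partial coloring from a one-sided probability bound, and Lemma 3.1 is a Gaussian form of their Lemma 18. Partial coloring by optimizing a random linear objective appears in Eldan and Singh (2018) and Vaughn (2026). Our addition in that section is a sorting comparison that handles all weights together.

Section 4 uses PAC-Bayesian margin arguments (Langford & Shawe-Taylor, 2002), random projection of margin classifiers (Arriaga & Vempala, 2006), and hashing to isolate large contributions (Charikar et al., 2004). The proof of Theorem 1.3 combines LogDet updates (Davis et al., 2007) with compression and double sampling (Littlestone & Warmuth, 1986; Haussler & Welzl, 1987). The counting in Theorem 1.2(1) is the classical lower bound for dispersers (see Radhakrishnan & Ta-Shma, 2000).

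### 1.3 Outline of the paper

Section 2 fixes notation. Section 3 proves the bound $O(\kappa^2r/\varepsilon^2)$. Section 4, the main part of the paper, uses it as a preprocessing step and makes the dependence on $\kappa$ nearly linear. Section 5 contains the lower bounds. Theorem 1.3 is proved in the appendix.

## 2 Preliminaries

### 2.1 Basic concepts

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $P[u]=u^\top Pu$. Let $u_1,\dots,u_d\in\mathbb R^r$ be the rows of a matrix whose columns are an orthonormal basis of $E$. The leverage scores are the numbers $\|u_i\|^2$. Put
$$M(v)=\sum_i v_iu_iu_i^\top,\qquad\text{so that } M(\mathbf 1)=I.$$
Then $S$ is $(\kappa,\varepsilon)$-universal exactly when, for every $v\in[1,\kappa]^d$, some $v'\ge0$ supported on $S$ satisfies
$$(1-\varepsilon)M(v)\preceq M(v')\preceq(1+\varepsilon)M(v).$$

### 2.2 Probabilistic tools

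Let $G$ be a standard Gaussian vector. We use the following standard facts (Ledoux & Talagrand, 1991; Boucheron et al., 2013).

- **Slepian's inequality.** If centered Gaussian vectors $X,Y$ satisfy $\mathbb EX_t^2=\mathbb EY_t^2$ and $\mathbb EX_tX_{t'}\ge\mathbb EY_tY_{t'}$ for all $t,t'$, then $\Pr[\max_t X_t\le0]\ge\Pr[\max_t Y_t\le0]$.
- **Log-Sobolev inequality.** If $f$ is locally Lipschitz and $\mathbb Ef(G)^2=1$, then $\mathbb E[f^2\ln f^2]\le2\,\mathbb E\|\nabla f\|^2$.
- **Gaussian concentration.** If $f$ is $\lambda$-Lipschitz, then $\Pr[f(G)\le\mathbb Ef-t]\le e^{-t^2/(2\lambda^2)}$.
- **Bounded differences.** If a function $f$ of $m$ independent signs changes by at most $2$ when one sign flips, then $\Pr[f\ge\mathbb Ef+t]\le e^{-t^2/(2m)}$.
- **Change of measure.** For probability measures $\rho,\pi$ and bounded $f$, we have $\mathbb E_\rho f\le \mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^f$.
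- **Chi-square tails.** For $\lambda\ge1$ and $0<\theta\le1$,
$$\Pr[\chi^2_{2q}>8\lambda q]\le e^{-\lambda q},\qquad \Pr\big[|\chi_q/\sqrt q-1|>\theta\big]\le2e^{-q\theta^2/8}.\tag{2}$$

## 3 Sparsification of maxima of quadratic forms

An adversary who picks the weights can choose, in each coordinate, between two quadratic forms. This leads us to sparsify sums of maxima. In the three lemmas below, $u_1,\dots,u_m\in\mathbb R^r$ are arbitrary. Let $\mathcal M\subseteq\mathbb R^m_+$ be the closed convex cone generated by the vectors
$$\big(\max\{P[u_i],N[u_i]\}\big)_{i\le m},\qquad P,N\succeq0 .$$

### 3.1 The Gaussian width of the cone

**Lemma 3.1.** $\Pr[\sum_iG_iu_iu_i^\top\preceq0]\ge e^{-2r}$.

*Proof.* We may assume that the $u_i$ span $\mathbb R^r$. The polynomial $h(s)=\det\sum_is_iu_iu_i^\top$ is homogeneous of degree $r$. It is affine in each variable, so $\Delta h=0$. Let $\Omega=\{s:\sum_i s_iu_iu_i^\top\succ0\}$, a nonempty open set. Since $h$ vanishes on $\partial\Omega$, the function $f=h1_\Omega$ is locally Lipschitz. Gaussian integration by parts and Euler's identity give
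$$\mathbb E\|\nabla f\|^2=\mathbb E\langle\nabla f,\nabla h\rangle=\mathbb E\big[f\,(\langle G,\nabla h\rangle-\Delta h)\big]=r\,\mathbb Ef^2 .$$
Normalize so that $\mathbb Ef^2=1$. By Jensen's inequality and the log-Sobolev inequality, $\ln(1/\Pr[G\in\Omega])\le\mathbb E[f^2\ln f^2]\le2r$. Finally, replace $G$ by $-G$. ∎

**Lemma 3.2.** $\mathbb E\sup\{\langle G,y\rangle:y\in\mathcal M,\ \|y\|\le1\}\le4\sqrt r$.

*Proof.* Let $G'$ be an independent copy of $G$, and consider the processes
$$X_{P,N}=\sum_i\big(G_i\max\{P[u_i],N[u_i]\}+G_i'\min\{P[u_i],N[u_i]\}\big),$$
$$Y_{P,N}=\sum_i\big(G_iP[u_i]+G'_iN[u_i]\big).$$
Sorting the entries of vectors in $\mathbb R^2$ preserves their norms and does not decrease their inner products. Apply Slepian's inequality to finite subsets of a countable dense set of pairs $(P,N)$. By Lemma 3.1 and continuity, with probability at least $e^{-4r}$ we have $X_{P,N}\le0$ for all $P,N\succeq0$.

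For a finite list of pairs, let $y$ be the sum of their vectors of maxima and $y'$ the sum of their vectors of minima. Let $f(G,G')$ be the supremum of $\langle G,y\rangle+\langle G',y'\rangle$ over lists with $\|y\|\le1$. Since $0\le y'\le y$, the function $f\ge0$ is $\sqrt2$-Lipschitz. It vanishes with probability at least $e^{-4r}$, so concentration gives $\mathbb Ef\le4\sqrt r$. Jensen's inequality in $G'$ completes the proof. ∎

### 3.2 Partial coloring

**Lemma 3.3.** *There is $s\in[-1,1]^m$, with at least $m/40$ entries equal to $-1$, such that $|\langle s,y\rangle|\le1280\sqrt{r/m}\,\|y\|_1$ for all $y\in\mathcal M$.*

*Proof.* Let $\mathcal Y=\{y\in\mathcal M:\|y\|_1\le1\}$, $\beta=\frac m{1280}\sqrt{m/r}$ and $\mathcal D=\beta(\mathcal Y-\mathcal Y)$. We first find a sign vector $\xi$ that differs from every $z\in\mathcal D$ in more than $m/20$ entries.

For $J\subseteq[m]$, let $f_J(\xi)$ be the supremum of $\sum_{i\in J}\xi_iz_i$ over all $z=\beta(y-y')$ with $y,y'\in\mathcal Y$ such that $|z_i|\le1$ and $y_i,y'_i\le40/m$ on $J$. These vectors satisfy $\|y_J\|^2,\|y'_J\|^2\le40/m$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Hence Lemma 3.2 for the subfamily $J$ gives, for uniform $\xi$,
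$$\mathbb Ef_J\le2\beta\sqrt{\pi/2}\cdot4\sqrt r\cdot\sqrt{40/m}\le m/20 .$$
By bounded differences, $\Pr[f_J\ge0.9m]\le e^{-0.36m}$. There are at most $e^{0.33m}$ sets with $|J|\ge0.9m$, so some $\xi$ has $f_J(\xi)<0.9m$ for all of them.

Suppose that $\beta(y-y')\in\mathcal D$ agrees with this $\xi$ in at least $0.95m$ entries. At most $m/20$ entries have $y_i>40/m$ or $y_i'>40/m$. Removing them leaves a set $J$ with $f_J(\xi)\ge|J|\ge0.9m$, a contradiction.

Now let $(s,z^*)$ be a saddle point of $\max_{s\in[-1,1]^m}\min_{z\in\mathcal D}\langle s,\xi-z\rangle$. Then $|s_i|=1$ whenever $z_i^*\ne\xi_i$. The value is nonnegative, so $\langle s,z\rangle\le\langle s,\xi\rangle\le m$ for all $z\in\mathcal D$. Thus $|\langle s,y\rangle|\le m/\beta$ on $\mathcal Y$, and one of $s,-s$ is as required. ∎

### 3.3 A bound quadratic in $\kappa$

We return to the rows $u_1,\dots,u_d$ of Section 2.1.

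**Theorem 3.4.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. There is $c\in\mathbb R_+^d$ with $O(\kappa^2r/\varepsilon^2)$ nonzero entries such that, for every $v\in[1,\kappa]^d$, some $v'\in[1,\kappa]^d$ satisfies*
$$(1-\varepsilon)M(v)\preceq M(c\odot v')\preceq(1+\varepsilon)M(v).$$

*Proof.* Let $\eta=\varepsilon/(2\kappa)$ and start from $c=\mathbf 1$. While the support of $c$ has size $m>Cr/\eta^2$, apply Lemma 3.3 to the $m$ vectors $\sqrt{c_i}\,u_i$ and replace $c_i$ by $c_i(1+s_i)$. The support shrinks by a factor $39/40$ or better in each round, so the relative errors are dominated by a geometric series. For a large constant $C$ they sum to at most $\eta/2$. Therefore, for all $P,N\succeq0$,
$$\sum_ic_i\max\{P[u_i],N[u_i]\}\in(1\pm\eta)\sum_i\max\{P[u_i],N[u_i]\}.\tag{3}$$
Taking $N=0$ gives $M(c)\preceq(1+\eta)I$.

Write $v=\kappa z+(\mathbf 1-z)$ with $z\in[0,1]^d$. For $z'\in[0,1]^d$, let
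$$D_1=M(c\odot z')-(1-\eta)M(z),\qquad D_0=M(c\odot(\mathbf 1-z'))-(1-\eta)M(\mathbf 1-z).$$
Given $P,N\succeq0$, let $z'$ be the indicator of $\{i:P[u_i]\ge N[u_i]\}$. Then (3) gives $\operatorname{tr}(D_1P)+\operatorname{tr}(D_0N)\ge0$. By the minimax theorem, a single $z'\in[0,1]^d$ achieves this for all $P,N\succeq 0$ with $\operatorname{tr}(P+N)\le1$. For this $z'$ we have $D_0,D_1\succeq0$ and $D_0+D_1\preceq2\eta I$.

With $v'=\kappa z'+(\mathbf 1-z')$, the matrix $M(c\odot v')-(1-\eta)M(v)=\kappa D_1+D_0$ lies between $0$ and $\varepsilon I$. Since $I\preceq M(v)$, the claim follows. ∎

## 4 Nearly linear dependence on the range of the weights

### 4.1 Nets and duality

**Definition 4.1.** Fix vectors $a_1,\dots,a_m\in\mathbb R^r$ and numbers $\eta,\ell>0$. For $P,N\succeq0$, let $V(P,N)=\{i:P[a_i]>(1+\eta)N[a_i]\}$. The pair $(P,N)$ is *heavy* if
$$\sum_{i\in V(P,N)}P[a_i]>\ell\operatorname{tr}(P+N).$$
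It *evades* a set $S$ if $P[a_i]\le N[a_i]$ for all $i\in S$. We call $S$ an *$(\eta,\ell)$-net* if no heavy pair evades it.

**Lemma 4.2.** *Let $\sum_iu_iu_i^\top=I$, let $1/\varepsilon\ge2$ be a power of two, and put $\mu_\eta=(\varepsilon/\eta)^{3/2}/(8\kappa)$. Suppose that $S$ is an $(\eta,\mu_\eta)$-net for $(u_i)$ for each $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$. Then for every $v$ with entries in $[1,\kappa]$, some $v'\ge0$ supported on $S$ satisfies*
$$(1-\varepsilon)M(v)\preceq M(v')\preceq(1+2\varepsilon)M(v).$$

*Proof.* For $x,y\ge0$ we have $(x-(1+\varepsilon)y)_+\le\sum_\eta2\eta x\,1[x>(1+\eta)y]$, as is seen from the largest $\eta$ whose indicator is one. Also $\sum_\eta2\eta\mu_\eta\le\varepsilon/\kappa$. Write $M=M(v)\succeq I$. Every pair that evades $S$ then satisfies
$$\operatorname{tr}MP-(1+\varepsilon)\operatorname{tr}MN\le\kappa\sum_i\big(P[u_i]-(1+\varepsilon)N[u_i]\big)_+\le\varepsilon\operatorname{tr}M(P+N).$$
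That is,
$$(1-\varepsilon)\operatorname{tr}MP\le(1+2\varepsilon)\operatorname{tr}MN.\tag{4}$$

Suppose the lemma fails. Then the closed cone generated by $\{u_iu_i^\top\}_{i\in S}$ misses the compact convex set $\{B:(1-\varepsilon)M\preceq B\preceq(1+2\varepsilon)M\}$. Hence some symmetric $H$ has $H[u_i]\le0$ on $S$ and $\operatorname{tr}HB>0$ for all such $B$.

Write $H=P-N$, where $M^{1/2}PM^{1/2}$ and $M^{1/2}NM^{1/2}$ are the positive and negative parts of $M^{1/2}HM^{1/2}$. The pair $(P,N)$ evades $S$. The minimum of $\operatorname{tr}HB$ equals $(1-\varepsilon)\operatorname{tr}MP-(1+2\varepsilon)\operatorname{tr}MN$, which contradicts (4). ∎

The core of the paper is the following bound, in which the density of the net depends on neither $r$ nor $m$.

**Theorem 4.3.** *Let $\|a_i\|\le1$ and $\sum_{i\le m}a_ia_i^\top\preceq KI$, where $K\ge2$. Let $\eta\in[1/K,1]$ and $\ell\in[1,K]$. There is an $(\eta,\ell)$-net of size*
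$$O\!\left(\frac{m}{\ell}\cdot\frac{\ln K\,\ln(2/\eta)}{\eta^2}\right).$$

A random set $R$ of this density need not be a net, because of coupon collector effects. We repair it by repeatedly adding part of $V(P,N)$ for a heavy pair that still evades it. If many elements were added, we could approximately describe their union with little information. This is impossible for a large set that avoids a random one.

The difficulty is that we cannot afford to describe the pairs one at a time, since naming a single index costs $\ln m$. We also cannot simply add the pairs up, since their small values accumulate over many scales. We therefore split each pair into levels and merge the levels along a tree.

Until the end of the proof of Theorem 4.3, we keep its hypotheses and set, for integers $b\ge0$,
$$\theta_b=\frac{4^{-b}\eta}{200},\qquad\gamma_b=\frac{2^{-b}\theta_b}{16},\qquad L=2+\Big\lceil2\log_2\frac1{\theta_0}\Big\rceil,$$
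$$Q=\lceil K^{200}\rceil,\qquad q=\lceil C_0\eta^{-2}\ln Q\rceil .$$
Here $C_0$ is a large universal constant. Note that $3200\cdot8^b\le1/\gamma_b\le K^{13(b+1)}$.

### 4.2 Selecting a scale

**Lemma 4.4.** *Let $(P,N)$ be heavy. After multiplying $P$ and $N$ by a common positive number, there are a nonempty set $T\subseteq V(P,N)$ on which $P[a_i]\ge1$, matrices $Z_b\in\mathbb R^{r\times2r}$ for $b\ge0$, and sets $I_b\subseteq[m]$ for $b\ge1$, with the following properties. Put*
$$Z=[P^{1/2}\ \ N^{1/2}],\quad x_b(i)=Z_b^\top a_i,\quad y_b(i)=\sum_{b'\ge b}x_{b'}(i),\quad s=6|T|/\ell .$$

- *(a) $\|y_0(i)-Z^\top a_i\|\le\theta_0$ for all $i$.*
- *(b) $\|Z_b\|_F^2\le2^bLs$ for all $b\ge0$.*
- *(c) For $b\ge1$, the columns of $Z_b$ lie in $\operatorname{span}\{a_i:i\in I_b\}$, and $|I_b|\le2^{-b}s$.*
- *(d) For $b\ge0$, the number $n_b$ of indices with $\|y_{b+1}(i)\|>\gamma_b$ is at most $Ks/\gamma_b^4$.*

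We call the rescaled pair, together with these data, a *piece*. By (c), only finitely many $Z_b$ are nonzero.

*Proof.* Normalize so that $\|Z\|_F^2=\operatorname{tr}(P+N)=1$. We build increasing subspaces spanned by some of the $a_i$, with orthogonal projections $\Pi_t$. Let $\Pi_t=0$ for $t\le0$. At stage $t\ge1$, as long as the current projection $\Pi$ has $\|Z^\top(I-\Pi)a_i\|^2>2^{-t}$ for some $i$, add that $a_i$ to the span.

Since $\|a_i\|\le1$, each addition at stage $t$ increases $\|\Pi Z\|_F^2\le 1$ by more than $2^{-t}$. Therefore
$$\|Z^\top(I-\Pi_t)a_i\|^2\le2^{-t}\ \text{ for all } i,t,\qquad\sum_t2^{-t}\operatorname{rank}\Pi_t\le2.\tag{5}$$

For each $t\ge0$ we define a candidate piece for the pair $(2^tP,2^tN)$. Let $t_0=t+L-2$ and $t_b=t-2b$ for $b\ge1$. Set
$$T=\{i\in V(P,N):2^tP[a_i]\ge1\},\qquad Z_b=2^{t/2}(\Pi_{t_b}-\Pi_{t_{b+1}})Z,$$
and let $I_b$ be the set of indices added up to stage $t_b$. Then $y_b(i)=2^{t/2}Z^\top\Pi_{t_b}a_i$, and (a) follows from (5).

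We now sum over $t\ge0$ with weights $2^{-t}$. For $x\in(0,1]$, the sum of all $2^{-t}\le x$ is at least $x$. Together with the orthogonality of the increments of $\Pi_t$ and with (5), this gives
$$\sum_t2^{-t}|T|>\ell,\qquad\sum_t2^{-t}\|Z_b\|_F^2\le L,\qquad\sum_t2^{-t}|I_b|\le2\cdot4^{-b}.$$

To bound $n_b$, let $h=\lceil2\log_2(3/\gamma_b)\rceil$ and write
$$Z^\top\Pi_{t_{b+1}}a_i=Z^\top a_i-Z^\top(I-\Pi_{t+h})a_i-Z^\top(\Pi_{t+h}-\Pi_{t_{b+1}})a_i .$$
By (5), the middle term has norm at most $2^{-t/2}\gamma_b/3$. So if $i$ is counted by $n_b$, the first or the last term has squared norm above $2^{-t}\gamma_b^2/9$. The first case contributes at most $18\gamma_b^{-2}\sum_i\|Z^\top a_i\|^2\le18K\gamma_b^{-2}$ to $\sum_t2^{-t}n_b$. By Markov's inequality, the last case contributes at most
$$9K\gamma_b^{-2}\sum_t\|(\Pi_{t+h}-\Pi_{t-2b-2})Z\|_F^2\le9K\gamma_b^{-2}(h+2b+2).$$
Since $h+2b+4\le1/\gamma_b$ and $9\cdot4^b\le1/\gamma_b$, we get $\sum_t2^{-t}n_b\le4^{-b}K\gamma_b^{-4}$. Altogether,
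$$\sum_t2^{-t}\Big[\sum_{b\ge0}\frac{\|Z_b\|_F^2}{2^bL}+\sum_{b\ge1}2^b|I_b|+\sum_{b\ge0}\frac{\gamma_b^4n_b}{K}\Big]\le2+2+\frac43<\sum_t2^{-t}\,\frac{6|T|}\ell .$$
For some $t$ the bracket is less than $6|T|/\ell$. For this $t$, the set $T$ is nonempty and (b)–(d) hold. ∎

### 4.3 Encoding many pieces together

A *node* at level $b\ge0$ is a string $\omega\in[Q]^{b+1}$. Its children are its extensions by one symbol. Nodes at level $0$ are called *roots*.

A *code* consists of the following data.

- A set $I_\omega\subseteq[m]$ for each non-root node, with only finitely many nonempty. We let $\Pi_\omega$ be the projection onto $\operatorname{span}\{a_i:i\in I_\omega\}$, and $\Pi_\omega=I$ for roots.
- A matrix $W_\omega=\Pi_\omega W_\omega\in\mathbb R^{r\times2q}$ for each node.

For $\omega$ at level $b$, define from the bottom up
$$Y_\omega(i)=W_\omega^\top a_i+\sum_{\omega'\text{ child of }\omega}Y_{\omega'}(i)\,1\big[\|Y_{\omega'}(i)\|>2\theta_{b+1}\big],$$
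with $Y_\omega=0$ at all sufficiently deep levels. We denote the two halves of a vector by superscripts $(1)$ and $(2)$. The code *flags* the set
$$F=\Big\{i:\ \|Y^{(1)}_\omega(i)\|>(1+3\theta_0)\|Y^{(2)}_\omega(i)\|+7\theta_0\ \text{ for some root }\omega\Big\}.$$

The *prior* $\pi$ on codes is as follows. For $\omega$ at level $b\ge1$, each $i$ belongs to $I_\omega$ independently with probability $Q^{-2(b+1)}$. Almost surely only finitely many sets are nonempty. Then, at each level $b\ge0$, we set $W_\omega=2^b\Pi_\omega G_\omega$, where the $G_\omega\in\mathbb R^{r\times2q}$ have independent $\mathcal N(0,1/q)$ entries. The prior depends only on $(a_i)$, $K$ and $\eta$.

**Lemma 4.5.** *Consider finitely many pieces, indexed by $j$, whose pairs all evade a set $R$ and whose sets $T_j$ are disjoint. Let $T=\bigcup_jT_j$. There is a distribution $\rho$ on codes with*
$$\mathrm{KL}(\rho\|\pi)=O\Big(\frac{qL|T|}\ell+\frac m{K^2}\Big),\qquad\mathbb E_\rho\big[|T\setminus F|+|F\cap R|\big]\le\frac m{K^2}.$$

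*Proof.* Let $s=\sum_js_j=6|T|/\ell\le6m$.

**Step 1: hashing the pieces.** Give each piece an independent uniform infinite string over $[Q]$. Write $j\in\omega$ if $\omega$ is a prefix of the string of $j$, and call $\omega$ *occupied* if such a $j$ exists. Define
$$\alpha_{j,b}(i)=\|x_{j,b}(i)\|^2+1\big[\|y_{j,b+1}(i)\|>\gamma_b\big],\qquad A_b(i)=\sum_j\alpha_{j,b}(i).$$
By (b) and (d),
$$\sum_iA_b(i)\le K2^bLs+Ks\gamma_b^{-4}\le12Km\gamma_b^{-4}.$$

For a given $i$, the *leader* of an occupied node $\omega$ at level $b$ is a piece $j\in\omega$ that maximizes $\alpha_{j,b}(i)$. Call $i$ *good* if, at every level $b$ and in every occupied node, the values $\alpha_{j,b}(i)$ of the non-leaders sum to at most $\gamma_b^2$.

If this fails at $\omega$, then the sum of $\alpha_{j,b}(i)\alpha_{j',b}(i)$ over ordered pairs of distinct $j,j'\in\omega$ exceeds $\gamma_b^4$. Two pieces share a node at level $b$ with probability $Q^{-(b+1)}$. By Markov's inequality, failure at level $b$ has probability at most
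$$\min\{1,\ Q^{-(b+1)}A_b(i)^2\gamma_b^{-4}\}\le Q^{-(b+1)/2}A_b(i)\gamma_b^{-2}.$$
The expected number of indices that are not good is thus at most
$$12Km\sum_{b\ge0}\gamma_b^{-6}Q^{-(b+1)/2}\le12Km\sum_{b\ge0}K^{-22(b+1)}\le\frac m{2K^2}.$$
Fix strings for which at most $m/(2K^2)$ indices are not good.

**Step 2: the distribution $\rho$.** Let $\Gamma_j\in\mathbb R^{2r\times2q}$ be independent block-diagonal matrices, each with two $r\times q$ blocks of independent $\mathcal N(0,1/q)$ entries. Let $\sigma_0=1$ and $\sigma_b=\gamma_b$ for $b\ge1$. For $\omega$ at level $b$, set
$$I_\omega=\bigcup_{j\in\omega}I_{j,b}\quad(b\ge1),\qquad W_\omega=\sum_{j\in\omega}Z_{j,b}\Gamma_j+\sigma_b\Pi_\omega G_\omega .$$
This is a code by (c). The sets $I_\omega$ are deterministic, and the negative logarithm of their prior probability is at most
$$\sum_{b\ge1}\Big(2^{-b}s\cdot2(b+1)\ln Q+2mQ^{-(b+1)}\Big)=O(qs+m/K^2).$$

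Given the $\Gamma_j$, the matrices $W_\omega$ are independent Gaussians. The divergence of $W_\omega$ from its prior is at most
$$2q\operatorname{rank}(\Pi_\omega)\ln\frac{2^b}{\sigma_b}+\frac q{2\cdot4^b}\Big\|\sum_{j\in\omega}Z_{j,b}\Gamma_j\Big\|_F^2 .$$
The first term vanishes at the roots. By (c), its sum over the other nodes is at most $\sum_{b\ge1}2q\,2^{-b}s\cdot O(b+L)=O(qLs)$. The squared norm in the second term has expectation $\sum_{j\in\omega}\|Z_{j,b}\|_F^2$. By (b), the second terms therefore sum to at most $qLs$ in expectation. Convexity of the divergence gives the claimed bound on $\mathrm{KL}(\rho\|\pi)$.

**Step 3: Gaussian events.** Fix a good index $i$ and drop it from the notation. Every non-leader $j$ of a node at level $b$ satisfies
$$\|y_{j,b+1}\|\le\gamma_b,\qquad\|y_{j,b}\|\le2\gamma_b.\tag{6}$$
Let $\nu_\omega=G_\omega^\top a_i$ for roots, and $\nu_\omega=0$ for other nodes. For each occupied node $\omega$, at level $b$ and with leader $j$, we require the following.

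- (E1) $\|W_\omega^\top a_i-\Gamma_j^\top x_{j,b}-\nu_\omega\|\le\theta_{b+1}$.
- (E2) If $j'$ leads $\omega$ or a child of $\omega$, and $\|y_{j',b+1}\|\le\gamma_b$, then $\|\Gamma_{j'}^\top y_{j',b+1}\|\le\theta_{b+1}$.

These conditions concern at most $Q+2$ vectors per node. Each has $2q$ independent centered Gaussian entries of variance at most $2\gamma_b^2/q$. Since $\theta_{b+1}^2=16\cdot4^b\gamma_b^2$, each fails with probability at most $e^{-4^bq}$ by (2).

Assign to each unoccupied root a leader with $P=N=0$ and all $Z_b=0$. For every root $\omega$, with leader $j$, we also require:

- (E3) For $h=1,2$, half $h$ of $\Gamma_j^\top y_{j,0}+\nu_\omega$ has norm in $(1\pm\theta_0)\big(\|y_{j,0}^{(h)}\|^2+\|a_i\|^2\big)^{1/2}$.

By (2), when $C_0$ is large, the probability that any requirement fails is at most
$$\sum_{b\ge0}Q^{b+1}(Q+2)e^{-4^bq}+4Qe^{-q\theta_0^2/8}\le\frac1{2K^2}.$$
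It remains to show that, when all requirements hold, $i$ is flagged if $i\in T$ and is not flagged if $i\in R$.

**Step 4: each node recovers its leader.** We claim that every occupied node $\omega$, at level $b$ and with leader $j$, satisfies
$$\|Y_\omega-\Gamma_j^\top y_{j,b}-\nu_\omega\|\le\theta_b.\tag{7}$$
At deep levels all terms vanish, so we use downward induction on $b$.

Unoccupied children have $Y_{\omega'}=0$. A child with leader $j'\ne j$ has $\|y_{j',b+1}\|\le\gamma_b$, by (6) at $\omega$. By (E2) and induction, $\|Y_{\omega'}\|\le2\theta_{b+1}$, so this child contributes nothing.

If $j$ leads the child that contains it, then the contribution of that child is within $3\theta_{b+1}$ of $\Gamma_j^\top y_{j,b+1}$, whether or not it passes the threshold. Otherwise no child contributes. In that case (6) at the child containing $j$ gives $\|y_{j,b+1}\|\le2\gamma_{b+1}\le\gamma_b$, and so $\|\Gamma_j^\top y_{j,b+1}\|\le\theta_{b+1}$ by (E2).

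Adding (E1), the total error is at most $4\theta_{b+1}=\theta_b$. This proves (7). It also holds for unoccupied roots, where $Y_\omega=\nu_\omega$.

**Step 5: the flags are correct.** Consider a root $\omega$ with leader $j$, and put
$$\lambda_1=\sqrt{P_j[a_i]+\|a_i\|^2},\qquad\lambda_2=\sqrt{N_j[a_i]+\|a_i\|^2}.$$
By (7), (E3) and (a),
$$\big|\,\|Y_\omega^{(h)}\|-\lambda_h\big|\le\theta_0(\lambda_h+3),\qquad h=1,2.\tag{8}$$

If $i\in R$, then $\lambda_1\le\lambda_2$ at every root. So (8) gives $\|Y_\omega^{(1)}\|\le(1+3\theta_0)\|Y_\omega^{(2)}\|+7\theta_0$, and $i\notin F$.

If $i\in T_j$, then $\|y_{j,0}\|\ge1-\theta_0>2\gamma_0$, so $j$ leads its root by (6). At this root $1\le\lambda_1^2\le2P_j[a_i]$ and $\lambda_1^2-\lambda_2^2\ge\eta P_j[a_i]/2$. Hence $\lambda_1-\lambda_2\ge\eta\lambda_1/8$. Both errors in (8) are at most $4\theta_0\lambda_1$, so
$$\|Y_\omega^{(1)}\|-(1+3\theta_0)\|Y_\omega^{(2)}\|-7\theta_0\ge(\eta/8-20\theta_0)\lambda_1>0,$$
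and $i\in F$.

The sets $T$ and $R$ are disjoint. Indices that are not good account for at most $m/(2K^2)$ errors, and good indices account for at most $m/(2K^2)$ in expectation. ∎

### 4.4 Proof of Theorem 4.3

Let $p=C_1qL/\ell$ for a large universal constant $C_1$. If $p\ge1$, the set $[m]$ is a net of the required size. Otherwise let $R$ contain each index independently with probability $p$. For every fixed set $F$,
$$\mathbb E_R\,e^{p|F|/2-|F\cap R|}=\big(e^{p/2}(1-p+p/e)\big)^{|F|}\le1 .$$
By Fubini's theorem and Markov's inequality, we can fix $R$ with $|R|\le4pm$ and $\mathbb E_\pi e^{p|F|/2-|F\cap R|}\le4$. By change of measure, every distribution $\rho$ on codes then satisfies
$$\mathbb E_\rho\big[p|F|/2-|F\cap R|\big]\le\mathrm{KL}(\rho\|\pi)+\ln4.\tag{9}$$

Start with $T=\emptyset$. While $|T|<m/K$ and some heavy pair evades $R\cup T$, take a piece from Lemma 4.4 and add its set $T_j$ to $T$. The set $T_j$ is nonempty. It lies in $V(P_j,N_j)$, so it is disjoint from the previous $R\cup T$. If the process ends with $|T|<m/K$, then $R\cup T$ is a net of size at most $4pm+m/K=O(mqL/\ell)$, as required.

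Suppose instead that $|T|\ge m/K$. Lemma 4.5 and (9) give
$$p|T|=O\big(qL|T|/\ell+m/K^2+1\big),$$
with a constant that does not depend on $C_1$. We have $m/K^2\le|T|/\ell$.

Moreover, every piece has $Ls_j\ge1/4$. Indeed, either some $I_{j,b}$ is nonempty and (c) applies, or $y_{j,0}=x_{j,0}$. In the second case $x_{j,0}$ has norm at least $1/2$ on $T_j$, and (b) applies.

So the last two terms are absorbed by the first, and $p=O(qL/\ell)$. This is a contradiction when $C_1$ is large. ∎

### 4.5 Proof of Theorem 1.1

Theorem 3.4 gives the first term of the minimum. For the second, it suffices to achieve error $5\varepsilon$ when $1/\varepsilon$ is a power of two.

Take $c$ from Theorem 3.4. Its support has size at most $Kr$, where $K=C\kappa^2/\varepsilon^2$ for a universal constant $C\ge8$. We have $M(c)\succ0$, and the vectors $\tilde u_i=\sqrt{c_i}\,M(c)^{-1/2}u_i$ satisfy $\sum_i\tilde u_i\tilde u_i^\top=I$.

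Replace each nonzero $\tilde u_i$ by $k_i=\lceil K\|\tilde u_i\|^2\rceil$ copies of $\sqrt{K/k_i}\,\tilde u_i$. This gives $m\le2Kr$ vectors $a_l$ with $\|a_l\|\le1$ and $\sum_la_la_l^\top=KI$.

For each $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, apply Theorem 4.3 with $\ell=K\mu_\eta\in[1,K]$. The union of the resulting nets has size
$$O\Big(\sum_\eta\frac{r\ln K\ln(2/\eta)}{\mu_\eta\eta^2}\Big)=O\Big(\frac{\kappa r}{\varepsilon^2}\ln\frac\kappa\varepsilon\,\ln\frac1\varepsilon\,\sum_\eta\sqrt{\varepsilon/\eta}\Big),$$
and the last sum is less than $4$. This union is an $(\eta,\mu_\eta)$-net for the vectors $a_l/\sqrt K$, for every such $\eta$. Let $S$ be the set of coordinates that have a copy in it.

Given $v\in[1,\kappa]^d$, take $v'\in[1,\kappa]^d$ from Theorem 3.4, and give every copy of $\tilde u_i$ the weight $v'_i$. Apply Lemma 4.2 and conjugate by $M(c)^{1/2}$. This yields $v''\ge0$, supported on $S$, with
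$$(1-\varepsilon)M(c\odot v')\preceq M(v'')\preceq(1+2\varepsilon)M(c\odot v').$$
Hence $M(v'')$ is within a factor $1\pm5\varepsilon$ of $M(v)$. ∎

### 4.6 Discussion of results

**Weighted least squares.** Given $X\in\mathbb R^{n\times r}$ and $y\in\mathbb R^n$, let $E$ be spanned by $y$ and the columns of $X$. For constant $\kappa$, one set of $O(r/\varepsilon^2)$ observations serves all $w\in\mathcal W_\kappa$. The minimizer of the reduced problem has a value of $\|X\theta-y\|_w^2$ within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the optimum.

**Graphs.** Let $E$ be the column space of the weighted incidence matrix of an $n$-vertex graph. For fixed $\varepsilon$, the graph has one subgraph with $O(n\kappa\ln\kappa)$ edges with the following property. However the original edge weights are multiplied by factors in $[1,\kappa]$, this subgraph can be reweighted into a $(1\pm\varepsilon)$-spectral sparsifier of the result.

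**Computing the reduced weights.** Once $S$ is known, finding $w'$ is a semidefinite feasibility problem with $|S|$ variables and two $r\times r$ matrix inequalities. It depends on $w$ only through $M(w\odot w)$. This matrix is updated in $O(r^2)$ operations when one weight changes.

## 5 Lower bounds

In all three parts of Theorem 1.2, the coordinates are the $d$ edges of a graph on at most $r$ vertices. The subspace $E$ consists of the vectors $x(z)=(z_a-z_b)_{ab}$, where $z$ ranges over real functions on the vertices. We write $v=w\odot w$.

**Proof of part 1.** Take the complete bipartite graph with $n=\lfloor r/2\rfloor$ vertices on each side. Let $t=\lceil3\varepsilon n/\kappa\rceil$ and $\beta=t/n$, so that $3\varepsilon/\kappa\le\beta\le4\varepsilon/\kappa\le1/8$. Let $D=\ln(1/\beta)/(8\beta)$. Then $D\le r/72\le n/2$.

Suppose that $|S|\le Dn/2$. At least $n/2$ right vertices have degree at most $D$ in $S$. A random set of $t$ left vertices avoids the neighbors of such a vertex with probability at least $(1-2\beta)^D\ge\sqrt\beta$. Since $\sqrt\beta\,n/2\ge t$, there are sets $A,B$ of size $t$, on opposite sides, with no edge of $S$ between them.

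Set $v=\kappa$ on $A\times B$ and $v=1$ elsewhere, and let $x^\pm=x(1_A\pm1_B)$. These two vectors have the same absolute values on $S$, so they have the same reduced norm. However, $\|x^+\|_w^2=2t(n-t)$ and
$$\|x^-\|_w^2=\|x^+\|_w^2+4\kappa t^2\ge(1+6\varepsilon)\|x^+\|_w^2 .$$
This contradicts (1). Hence $|S|>Dn/2=\Omega\big(\frac{\kappa r}\varepsilon\ln\frac\kappa\varepsilon\big)$. ∎

**Proof of part 2.** Let $n=\lfloor\kappa/(128\varepsilon^2)\rfloor\in[4,r]$ and take $\lfloor r/n\rfloor$ disjoint cliques on $n$ vertices. Then $d=\Omega(\kappa r/\varepsilon^2)$. Independently for each edge, let $v_e=\kappa$ with probability $1/\kappa$, and $v_e=1$ otherwise. We have $\mathbb Ev_e\le2$ and $\kappa/8\le\operatorname{Var}v_e\le\kappa$.

The form $\|x(z)\|_w^2$ is given by the weighted Laplacian $\Lambda_v$. Summing over its off-diagonal and diagonal entries,
$$\mathbb E\|\Lambda_v\|_F^2\le2d(\kappa+4)+2d\big(\kappa+4(n-1)\big)=d(4\kappa+8n).$$

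View the $k$ forms as symmetric matrices acting on $z$, and let $\mathcal L$ be their span. If $-\varepsilon\Lambda_v\preceq H\preceq\varepsilon\Lambda_v$, then $\operatorname{tr}[(\varepsilon\Lambda_v-H)(\varepsilon\Lambda_v+H)]\ge0$, so $\|H\|_F\le\varepsilon\|\Lambda_v\|_F$. Therefore
$$\mathbb E\operatorname{dist}_F(\Lambda_v,\mathcal L)^2\le\varepsilon^2d(4\kappa+8n)<\kappa d/8 .$$
On the other hand, each of the $d$ independent variables $-v_e$ appears twice off the diagonal of $\Lambda_v$. So the same expectation is at least $2(d-k)\kappa/8$. It follows that $k>d/2$. ∎

**Proof of part 3.** Take the complete graph on $r$ vertices, and let $v=\frac32\mathbf 1+\frac12\tau$ with $\tau\in[-1,1]^d$. The squared reduced weights are affine in $\tau$ and nonnegative on the cube. After rescaling the coordinates of $g$, the estimate therefore has the form
$$\sum_{l\le k}(1+\langle\beta_l,\tau\rangle)\langle g_l,z\rangle^2,\qquad\|\beta_l\|_1\le1 .$$
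Let $z$ be a uniform sign vector. Averaging (1) at $\tau=0$ gives $\sum_l\|g_l\|^2\le4d$.

Let $B$ be the set of edges $e$ with $|\beta_{l,e}|\ge2^{-10}$ for some $l$. Then $|B|\le2^{10}k$, and each $\beta_l$ has Euclidean norm at most $2^{-5}$ outside $B$. Set $\tau_{ab}=-z_az_b$ outside $B$ and $\tau=0$ on $B$. Subtracting the guarantees at $\tau$ and $-\tau$ gives
$$2\sum_l\langle\beta_l,\tau\rangle\langle g_l,z\rangle^2\ge\sum_{ab}(\tau_{ab}-3\varepsilon)(z_a-z_b)^2 .$$
The right side has expectation $2(d-|B|)-6\varepsilon d$. By the Cauchy–Schwarz inequality, the left side has expectation
$$-4\sum_l\sum_{ab\notin B}\beta_{l,ab}\,g_{l,a}g_{l,b}\le4\cdot2^{-5}\sum_l\|g_l\|^2\le d/2 .$$
Hence $|B|\ge d/2$, and $k\ge2^{-11}d=\Omega(r^2)$. ∎

## 6 Discussion and Conclusions

We have shown that a subspace can be reduced once, to a number of coordinates linear in its dimension, and then serve all weights of bounded ratio. For $r\ge(\kappa/\varepsilon)^2$ and $\varepsilon\le1/16$, the dependence on $\varepsilon$ is optimal for fixed $\kappa$, and the dependence on $\kappa$ is optimal for fixed $\varepsilon$.

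Three questions remain. When both parameters vary, our bounds differ by a factor of up to $O(\ln\frac\kappa\varepsilon\ln\frac1\varepsilon)$, and we do not know the exact order. We also do not know whether sets of the size in Theorem 1.1 can be found in polynomial time. Finally, Section 4 relies on Hilbert space geometry, and it would be interesting to determine the dependence on $\kappa$ for weighted $\ell_p$ norms.

## Appendix A: Proof of Theorem 1.3

Fix unit vectors $a_1,\dots,a_n\in\mathbb R^r$ and $\gamma\in(0,1/2]$. A word $\omega$ over the alphabet $[n]\times\{\pm\gamma/2\}$ defines a matrix $H_\omega\succ0$ as follows. Start from $H=I$, and for each letter $(l,\vartheta)$ replace $H$ by $H+\vartheta\,a_la_l^\top/H^{-1}[a_l]$.

**Lemma A.1.** *For every $P\succeq0$ with $\operatorname{tr}P\le1$, there are words $\omega_0,\omega_1,\dots$ such that $\sum_t2^{-t}|\omega_t|\le8/\gamma^2$ and*
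$$1+2^tP[a_l]\in(1\pm\gamma)\,H_{\omega_t}^{-1}[a_l]\qquad\text{for all }l\text{ and }t.$$

*Proof.* Consider the potentials
$$\Phi_t(H)=\operatorname{tr}(HP)+2^{-t}(\operatorname{tr}H-\ln\det H-r)\ge0 .$$
They are nonincreasing in $t$, and $\Phi_0(I)\le1$. We extend a single word in stages $t=0,1,\dots$.

Suppose that at stage $t$ the ratio $\lambda=(1+2^tP[a_l])/H^{-1}[a_l]$ has $|\lambda-1|>\gamma$ for some $l$. Append the letter $(l,\vartheta)$, where $\vartheta$ has the sign of $1-\lambda$. The potential changes by
$$2^{-t}\big(\vartheta\lambda-\ln(1+\vartheta)\big)\le2^{-t}\big(\vartheta(\lambda-1)+\vartheta^2\big)\le-2^{-t}\gamma^2/4 .$$
Hence each stage ends, and the numbers $k_t$ of letters appended in the stages satisfy $\sum_t2^{-t}k_t\le4/\gamma^2$. Let $\omega_t$ be the word at the end of stage $t$. Then $\sum_t2^{-t}|\omega_t|=2\sum_t2^{-t}k_t$. ∎

**Lemma A.2.** *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, a sequence of $k$ leverage score samples is an $\big(\eta,\ O(r\ln(2k/\delta)/(k\eta^2))\big)$-net for $(u_i)$.*

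*Proof.* Let $a=u_i/\|u_i\|$, where $i$ is drawn with probability $\|u_i\|^2/r$. For a pair with $\operatorname{tr}(P+N)=1$, let
$$f(a)=P[a]\,1\big[P[a]>(1+\eta)N[a]\big]\in[0,1].$$
Then $\sum_{i\in V(P,N)}P[u_i]=r\,\mathbb Ef$. Put $\gamma=\eta/20$ and $B=16\gamma^{-2}\log_2(8k)+2\log_2(8/\delta)$.

Draw a second sample of size $k$. If a pair evades the first sample and has $k\,\mathbb Ef>2B$, then by Chebyshev's inequality the sum of $f$ over the second sample exceeds $B$ with probability at least $1/2$. It thus suffices to show that, with probability at least $1-\delta/2$, this sum is at most $B$ for every pair that evades the first sample.

Generate the samples by drawing $a_1,\dots,a_{2k}$ and then splitting each couple $(a_{2l-1},a_{2l})$ by a fair coin. Condition on the vectors. For words $\omega,\omega'$, let
$$T(\omega,\omega')=\{l:(1-\gamma)H_\omega^{-1}[a_l]>(1+\gamma)H_{\omega'}^{-1}[a_l]\}.$$
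This set lies in the second sample with probability at most $2^{-|T(\omega,\omega')|}$. Also $\sum_\omega(8k)^{-|\omega|}=2$. By a union bound, with probability at least $1-\delta/2$, every such set that lies in the second sample has size at most
$$(|\omega|+|\omega'|)\log_2(8k)+\log_2(8/\delta).$$

Assume this event, and let $(P,N)$ evade the first sample. Let $\omega_t,\omega_t'$ be the words of Lemma A.1 for $P$ and $N$, and let $T_t=T(\omega_t,\omega'_t)$. Every $l\in T_t$ has $P[a_l]>N[a_l]$, so $T_t$ lies in the second sample. Therefore $\sum_t2^{-t}|T_t|\le B$.

Conversely, if $f(a_l)\ge2^{-t}$, then
$$\frac{1+2^tP[a_l]}{1+2^tN[a_l]}\ge\frac{2P[a_l]}{P[a_l]+N[a_l]}\ge1+\frac\eta3>\Big(\frac{1+\gamma}{1-\gamma}\Big)^2,$$
and so $l\in T_t$. It follows that $\sum_lf(a_l)\le\sum_t2^{-t}|T_t|\le B$. ∎

*Proof of Theorem 1.3.* It suffices to achieve error $2\varepsilon$ when $1/\varepsilon$ is a power of two. Apply Lemma A.2 with failure probability $\varepsilon\delta$ to each of the at most $1/\varepsilon$ values $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$. We have $\mu_\eta\eta^2\ge\varepsilon^2/(8\kappa)$ for all of them. So, for a large constant $C$, the sample is an $(\eta,\mu_\eta)$-net for all these values with probability at least $1-\delta$. Lemma 4.2 completes the proof. ∎
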